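# A Strongly Convergent Mean Extragradient Method with o(1/k) Residuals for Monotone Lipschitz Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean extragradient method of Buakird, Nimana and Petrot is known to converge weakly when its averaging matrix is M-concentrating. We keep their iteration and their remaining assumptions: a monotone $L$-Lipschitz operator on a Hilbert space, a nonempty solution set, and a step size in $(0,1/L)$. We construct two explicit averaging matrices that do not depend on the problem. With the first, the iterates converge in norm to the solution nearest to the starting point, and the residual of the $k$-th iterate is $O(1/k)$ uniformly and $o(1/k)$ on each problem. With the second, the iterates converge weakly with residual $O(1/k)$. This improves to $O(k^{-1/(1-\theta)})$ under a Hölder error bound of any unknown order $\theta\in(0,1)$. The uniform orders are optimal among all averaging matrices, and no matrix combines the selection property of the first with the rates of the second.

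**Keywords:** averaging matrix; error bound; last-iterate rate; mean value iteration; strong convergence; subgradient extragradient method

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $F:\mathcal H\to\mathcal H$ satisfies
$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|\qquad(x,y\in\mathcal H).$$
We look for $x^*\in C$ with
$$\langle F(x^*),z-x^*\rangle\ge0\quad\text{for all }z\in C, \tag{1}$$
and we suppose that the set $S$ of such points is nonempty.

Korpelevich's extragradient method [1] solves (1) with two projections onto $C$ per iteration. Censor, Gibali and Reich [2] replaced the second one by a projection onto a half-space $T_k$, which gives the subgradient extragradient method (SEM)
$$y_k=P_C(x_k-\tau F(x_k)),\qquad x_{k+1}=P_{T_k}(x_k-\tau F(y_k)).$$
In fixed point theory, Mann [3] suggested applying an operator to a mean
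$$\bar x_k=\sum_{j=1}^k\alpha_{k,j}x_j$$
of the past iterates; see [4,5] for the Hilbert space theory. Buakird, Nimana and Petrot [6] applied the SEM step to $\bar x_k$ and called the resulting scheme Mann-MEM. Their main theorem states that $\bar x_k$ converges weakly to a solution if $\tau\in(0,1/L)$ and $[\alpha_{k,j}]$ is M-concentrating. It gives no rate, and their closing remarks leave the choice of the matrix for further study.

Norm convergence and fast rates have been obtained by other means. Kraikaew and Saejung [7] made SEM strongly convergent by adding the anchor of Halpern [8]. For nonexpansive maps, anchoring gives residuals of order $1/k$ [9,10]. For monotone Lipschitz problems, this order was reached up to a logarithm by Diakonikolas [11], and then without it by Yoon and Ryu [12] and, with constraints, by Cai, Oikonomou and Zheng [13]. Boţ and Chenchene [14] combine it with strong convergence for equations.

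Methods with momentum or a moving anchor reach $o(1/k)$ [15–17], but the convergence of their iterates is established weakly or in finite dimension. The work closest to our first theorem is that of Zhang, Zhou and Zhang [18], who obtain strong convergence and a little-$o$ residual together. For monotone Lipschitz equations their result concerns a continuous-time flow, and the analysis of their discrete method uses cocoercivity. Under Hölder-type growth, faster rates come from restarts. Park and Ryu [19] obtain them with exact resolvents and a schedule tuned to the growth parameters; see also [20].

In this work, we show that the choice of the averaging matrix alone gives Mann-MEM these properties, for every $\tau\in(0,1/L)$. Write $r_k=\|\bar x_k-y_k\|$ and $D=\operatorname{dist}(x_1,S)$.

- For one explicit matrix, $\bar x_k\to P_S(x_1)$ in norm, $r_k\le KD/k$ for every $k$, and $kr_k\to0$ (Theorem 1). Here $K$ depends only on $\tau L$. We know of no earlier explicit method for (1) with all three properties under these assumptions.
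- For a second explicit matrix, $r_k=O(k^{-1/(1-\theta)})$ whenever a Hölder error bound of order $\theta\in(0,1)$ holds (Theorem 2). The same matrix serves all $\theta$, and no adaptive test is used.

Both theorems concern particular matrices. This restriction cannot be dropped: Section 4 shows that SEM and the matrix used in the experiments of [6] have worst-case residual at least of order $k^{-1/2}$.

Our proofs use the relative error condition of Solodov and Svaiter [21], whose connection with extragradient methods is well known [22]. Recursive bounds on distances between Mann iterates appear in [23,24], and moving anchors appear in [17,25]. We add a heavy-tailed distribution of dyadic delays, which keeps the errors of the extragradient steps from accumulating.

## 2. Preliminaries

We fix $\tau\in(0,1/L)$ and put $\sigma=\tau L$. Let $N_C$ be the normal cone operator of $C$, and define
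$$A=\tau(F+N_C),\qquad J=(\mathrm{Id}+A)^{-1},\qquad R(y)=\min_{w\in Ay}\|w\|\quad(y\in C).$$
Thus $R/\tau$ is the usual tangent residual.

We use the following standard facts [26]. The operator $A$ is maximally monotone, and $S=A^{-1}(0)$ is closed and convex. The resolvent $J$ is nonexpansive on $\mathcal H$ and fixes $S$ pointwise. If $v_k\in Ay_k$, $y_k\rightharpoonup y$ and $v_k\to0$, then $y\in S$. Finally, a sequence converges weakly to a point of $S$ if its distance to each point of $S$ is nonincreasing and all its weak cluster points lie in $S$.

We call a triple $(u,y,x)$ a *$\sigma$-step* if
$$u-x\in Ay\qquad\text{and}\qquad\|x-y\|\le\sigma\|u-y\|.$$
This is the condition of [21] without enlargement. The *exact step* $(u,Ju,Ju)$ is an example.

**Lemma 1.** *Let $(u,y,x)$ be a $\sigma$-step, and put $d=u-y$ and $e=x-y$.*

*(a) For any other $\sigma$-step $(u',y',x')$, with $d'$ and $e'$ defined likewise,*
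$$\|x-x'\|^2\le\|u-u'\|^2+\|e-e'\|^2-\|d-d'\|^2.$$

*(b) For every $p\in C$, we have $\|x-p\|\le\|u-p\|+R(p)/(1-\sigma)$.*

*(c) We have $R(y)\le\|u-x\|\le2\|d\|$ and $\|u-Ju\|\le2\|d\|$.*

**Proof.** (a) The right-hand side minus the left-hand side equals $2\langle y-y',(u-x)-(u'-x')\rangle$, which is nonnegative because $A$ is monotone.

(b) Take $w\in Ap$ with $\|w\|=R(p)$, and apply (a) with the exact step $(p+w,p,p)$:
$$\|x-p\|^2\le\|u-p-w\|^2+\sigma^2\|d\|^2-(\|d\|-\|w\|)^2\le\|u-p-w\|^2+\frac{\sigma^2}{1-\sigma^2}\|w\|^2.$$
The claim follows because $1+\sigma/\sqrt{1-\sigma^2}\le1/(1-\sigma)$.

(c) The first assertion follows from $u-x=d-e\in Ay$. Applying (a) with $(u,Ju,Ju)$ gives $\|d-(u-Ju)\|\le\|e\|$, and hence the second. $\square$

Scalar sequences are extended by zero to all integers at which they have not been defined. A *kernel* is a nonnegative summable sequence supported on $\{0,1,2,\dots\}$, and its *mass* is its sum. We write $(a*b)_k=\sum_n a_nb_{k-n}$, and $\delta_n$ denotes the unit mass at $n$. Masses multiply under convolution.

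The next lemma requires no smallness of the mass. This is what lets us cover the whole range $\sigma<1$.

**Lemma 2.** *Let $\Gamma$ be a kernel, let $B\ge0$, and let $\{\rho_k\}_{k\ge1}$ be nonnegative with*
$$\sum_{k=s}^t\rho_k\le\sum_{k=s}^t\Big(B+\sum_{i<s}\Gamma_{k-i}\rho_i\Big)\qquad(1\le s\le t). \tag{2}$$
*There is $\lambda\in(0,1)$, depending only on $\Gamma$, such that $\rho_k\le2B/(1-\lambda)$ for all $k$.*

**Proof.** By dominated convergence, we can choose $\lambda$ with $\sum_n\Gamma_n(1-\lambda^n)\le1/2$. Put $W_t=\sum_{k\le t}\lambda^{t-k}\rho_k$.

The case $s=1$ shows that (2) also holds for $s\le0$. Multiply (2) by $(1-\lambda)\lambda^{t-s}$ and sum over all integers $s\le t$. Since
$$\sum_{i<s\le k}(1-\lambda)\lambda^{t-s}=\lambda^{t-k}(1-\lambda^{k-i}),$$
we obtain
$$W_t\le\frac B{1-\lambda}+\sum_{n\ge1}\Gamma_n(1-\lambda^n)W_{t-n}.$$
Induction on $t$ gives $\rho_t\le W_t\le2B/(1-\lambda)$. $\square$

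## 3. Mean Extragradient Algorithm with Dyadic Delays

An *averaging matrix* is a nonnegative lower triangular matrix $[\alpha_{k,j}]_{k,j\ge1}$ whose rows sum to one and whose columns tend to zero. The iteration of [6] reads as follows.

> **Algorithm 1 (Mann-MEM).**
>
> **Initialization:** Choose $x_1\in\mathcal H$, $\tau\in(0,1/L)$ and an averaging matrix.
>
> **Step 1:** Set $\bar x_k=\sum_{j\le k}\alpha_{k,j}x_j$ and $y_k=P_C(\bar x_k-\tau F(\bar x_k))$.
>
> **Step 2:** Set $T_k=\{w\in\mathcal H:\langle\bar x_k-\tau F(\bar x_k)-y_k,w-y_k\rangle\le0\}$ and $x_{k+1}=P_{T_k}(\bar x_k-\tau F(y_k))$. Increase $k$ and return to Step 1.

**Remark 1.** The residual $r_k=\|\bar x_k-y_k\|$ vanishes exactly when $\bar x_k\in S$. In [6] the method stops in this case. We let it continue, so all sequences are infinite.

We first record what holds for every averaging matrix.

**Proposition 1.** *Each triple $(\bar x_k,y_k,x_{k+1})$ is a $\sigma$-step. In particular, $R(y_k)\le2r_k$, and for $p\in C$,*
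$$\|x_k-p\|\le\|x_1-p\|+\frac{(k-1)R(p)}{1-\sigma},\qquad\|\bar x_k-x_1\|\le2\sum_{j<k}r_j. \tag{3}$$
*If $r_k\to0$, then $x_{k+1}-\bar x_k\to0$ and every weak cluster point of $\{x_k\}$ lies in $S$.*

**Proof.** The vector $n=\bar x_k-\tau F(\bar x_k)-y_k$ belongs to $N_C(y_k)$. Projection onto $T_k$ subtracts a nonnegative multiple of $n$, so
$$\bar x_k-x_{k+1}\in\tau F(y_k)+N_C(y_k)=Ay_k.$$
Moreover, $y_k=P_{T_k}(\bar x_k-\tau F(\bar x_k))$. Hence $\|x_{k+1}-y_k\|\le\tau\|F(\bar x_k)-F(y_k)\|\le\sigma r_k$.

The bounds (3) follow by induction from Lemma 1(b),(c) and the convexity of the norm. If $r_k\to0$, then $\bar x_k-x_{k+1}\in Ay_k$ and $x_{k+1}-y_k$ both tend to zero, which gives the last assertion. $\square$

We now introduce the weights common to our two matrices. Put
$$\pi_1=\tfrac12,\qquad\pi_{1+2^l}=3^{-l-1}\quad(l\ge0),\qquad\pi_n=0\ \text{ otherwise}.$$
Then $\sum_n\pi_n=1$ and $\sum_nn\pi_n=2$. Thus the tails $\bar\pi_i=\sum_{n>i}\pi_n$, $i\ge0$, form a kernel of mass $2$. Define
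$$\chi_k(n)=\max\{1-3n/k,\,0\},\qquad\beta_k=1-\sum_n\pi_n\chi_k(n),$$
and note that $1/k\le\beta_k\le6/k$.

Given points $z_k\in\mathcal H$, an *anchored process* is any sequence of $\sigma$-steps $(\bar x_k,y_k,x_{k+1})$, $k\ge1$, such that
$$\bar x_k=\sum_{1\le n<k/3}\pi_n\chi_k(n)\,x_{k+1-n}+\beta_kz_k. \tag{4}$$
A positive sequence $f$ *controls* the anchors $z_k$ if $\sqrt k\,f(k)$ is nondecreasing and there is $p\in C$ such that, for all $k\ge1$,
$$\|z_k-p\|\le f(k),\qquad\frac{kR(p)}{1-\sigma}\le f(k),\qquad k\|z_k-z_{k-1}\|\le2f(k), \tag{5}$$
where $z_0:=z_1$.

In Lemmas 3 and 4 and Proposition 2, we fix an anchored process and such $f$ and $p$. We put $\omega_k=k/f(k)$, so that $\omega_k\le(k/j)^{3/2}\omega_j$ for $j\le k$. For $1\le n<k/3$ we have $\chi_k(n)\le(1-n/k)^3$, and therefore
$$\chi_k(n)\,\omega_k\le(1-1/k)\,\omega_j,\qquad\chi_k(n)\,\omega_k^2\le\omega_j^2\qquad(k-n\le j\le k). \tag{6}$$

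**Lemma 3.** *For all $k\ge1$, we have $\|x_{k+1}-p\|\le3f(k)$.*

**Proof.** For $t=n/k<1/3$,
$$f(k-n)\le(1-t)^{-1/2}f(k)\le\Big(1+\frac t{2(1-t)}\Big)f(k).$$
Hence $\chi_k(n)f(k-n)\le\big(\chi_k(n)+\tfrac16(1-\chi_k(n))\big)f(k)$. Also, $R(p)/(1-\sigma)\le\beta_kf(k)$ by (5). If the claim holds for all smaller indices, then (4) and Lemma 1(b) give
$$\|x_{k+1}-p\|\le3\big(1-\beta_k+\tfrac16\beta_k\big)f(k)+2\beta_kf(k)\le3f(k).\qquad\square$$

The following lemma is the main estimate. It shows that the influence of past errors on the current step is summable.

**Lemma 4.** *Let $E_k=\omega_k^2\|x_{k+1}-y_k\|^2$. There are an absolute constant $B$ and a kernel $\Gamma$, determined by $\pi$ alone, such that*
$$\omega_k^2\|\bar x_k-x_{k+1}\|^2\le B+(\Gamma*E)_k\qquad(k\ge1).$$

**Proof.** For $l\ge0$, $h=2^l$ and $k\ge2h$, define
$$P_l(k)=\frac{\omega_k}h\|x_{k+1}-x_{k+1-h}\|,\qquad Q_l(k)=\max\{P_l(k)^2-66^2,\,0\}.$$
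If $2h\le k\le6h$, Lemma 3 gives $P_l(k)\le18(1+\sqrt2)<66$. Thus $Q_l(k)=0$ for all $k\le6h$.

*Step 1: comparing two means.* Let $k>6h$ and $m=k-h$, so that $m>5k/6$. All sums over $n$ in Steps 1 and 2 run over $1\le n<k/3$. With $\Delta_n=x_{k+1-n}-x_{m+1-n}$, formula (4) gives
$$\bar x_k-\bar x_m=\sum_n\pi_n\chi_k(n)\Delta_n+\sum_n\pi_n\big(\chi_k(n)-\chi_m(n)\big)(x_{m+1-n}-z_m)+\beta_k(z_k-z_m). \tag{7}$$
Since $m-n>k/2$, Lemma 3 and (5) yield $\|x_{m+1-n}-z_m\|\le4\sqrt2f(k)\le6f(k)$. Furthermore,
$$0\le\chi_k(n)-\chi_m(n)\le\frac{4nh}{k^2},\qquad\|z_k-z_m\|\le\sum_{j=m+1}^k\frac2{\omega_j}\le\frac{3hf(k)}k.$$
The last two terms of (7) therefore have total norm at most $(48+18)hf(k)/k^2$.

*Step 2: doubling the gap.* Put $q_l=\pi_{1+h}/4=3^{-l}/12$. Then $\nu_l=\pi-q_l(\delta_1+\delta_{1+h})$ is a kernel of mass $1-2q_l$. Since $k-3\ge4h$, we have
$$\tfrac14\chi_k(1)\le\chi_k(1+h)\le\chi_k(1).$$
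The identity $\Delta_1+\Delta_{1+h}=x_k-x_{k-2h}$ now allows us to write
$$\sum_n\pi_n\chi_k(n)\Delta_n=q_l\chi_k(1)(x_k-x_{k-2h})+\sum_nc_n\Delta_n,\qquad0\le c_n\le\nu_l(n)\chi_k(n).$$
By (6) and Step 1,
$$\frac{\omega_k}h\|\bar x_k-\bar x_m\|\le\Big(1-\frac1k\Big)\Big(\sum_n\nu_l(n)P_l(k-n)+2q_lP_{l+1}(k-1)\Big)+\frac1k\cdot66. \tag{8}$$
Every term here is defined, because $k-n>4h$.

Next, Lemma 1(a) and $\omega_k^2\le2\omega_m^2$ give
$$P_l(k)^2\le\frac{\omega_k^2}{h^2}\|\bar x_k-\bar x_m\|^2+4^{-l}(2E_k+4E_{k-h}).$$
The coefficients of the numbers $P_l(k-n)$, $P_{l+1}(k-1)$ and $66$ in (8) add up to at most one. We square (8), apply Jensen's inequality and subtract $66^2$. This yields
$$Q_l\le\nu_l*Q_l+2q_l\,\delta_1*Q_{l+1}+4^{-l}(2\delta_0+4\delta_h)*E \tag{9}$$
at every $k>6h$. At the remaining integers, (9) is trivial.

*Step 3: summing over the gaps.* The kernel $U_l=\sum_{i\ge0}\nu_l^{*i}$ has mass $1/(2q_l)=6\cdot3^l$. Since $\nu_l$ is supported on positive integers, $(\nu_l^{*i}*Q_l)(k)=0$ for $i\ge k$. Iterating (9) thus gives
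$$Q_l\le V_l*Q_{l+1}+G_l*E,\qquad V_l=2q_l\,U_l*\delta_1,\qquad G_l=4^{-l}\,U_l*(2\delta_0+4\delta_h).$$
Here $V_l$ has mass $1$ and $G_l$ has mass $36(3/4)^l$. For fixed $k$, the sequence $Q_l$ vanishes on $(-\infty,k]$ once $l$ is large. Consequently,
$$Q_0\le G*E,\qquad G:=\sum_{l\ge0}V_0*\dots*V_{l-1}*G_l,$$
and $G$ has mass $144$.

*Step 4: the current step.* By (4),
$$\bar x_k-x_{k+1}=\sum_{n<k/3}\pi_n\chi_k(n)(x_{k+1-n}-x_{k+1})+\beta_k(z_k-x_{k+1}).$$
Split each difference in the sum into $n$ consecutive differences. Using (6), $\|z_k-x_{k+1}\|\le4f(k)$ and $P_0\le66+\sqrt{Q_0}$, we find
$$\omega_k\|\bar x_k-x_{k+1}\|\le24+132+\sum_{i\ge0}\bar\pi_i\sqrt{Q_0(k-i)}.$$
By the Cauchy–Schwarz inequality, the lemma holds with $B=2\cdot156^2$ and $\Gamma=4\,\bar\pi*G$. $\square$

The errors $E_k$ can be as large in order as the quantity being estimated, so Lemma 4 closes by itself only for small $\sigma$. For general $\sigma$, we compare the process with its exact continuations.

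**Proposition 2.** *There is $K_0\ge1$, depending only on $\sigma$, such that*
$$\|\bar x_k-y_k\|\le K_0\frac{f(k)}k\qquad(k\ge1).$$

**Proof.** Put $d_k=\bar x_k-y_k$ and $\rho_k=\omega_k^2\|d_k\|^2$, so that $E_k\le\sigma^2\rho_k$. Fix $s\ge1$. Let $(\bar x_k',y_k',x_{k+1}')$ be the anchored process with the *same* points $z_k$ that agrees with the given process for $k<s$ and takes exact steps for $k\ge s$.

Condition (5) does not involve the steps, so Lemma 4 applies to the new process. With $d_k'=\bar x_k'-y_k'$, it gives
$$\omega_k^2\|d_k'\|^2\le B+\sum_{i<s}\Gamma_{k-i}\rho_i\qquad(k\ge s). \tag{10}$$

Let $b_k=\omega_k^2\|x_{k+1}-x_{k+1}'\|^2$, which is zero for $k<s$. The anchors cancel in $\bar x_k-\bar x_k'$. Hence Lemma 1(a), convexity and (6) imply
$$b_k\le(\pi*b)_k+\sigma^2\rho_k-\omega_k^2\|d_k-d_k'\|^2\qquad(k\ge s).$$
Since $\sum_{k=s}^t(\pi*b)_k\le\sum_{k=s}^tb_k$, summation gives
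$$\sum_{k=s}^t\omega_k^2\|d_k-d_k'\|^2\le\sigma^2\sum_{k=s}^t\rho_k.$$
By Minkowski's inequality,
$$(1-\sigma)^2\sum_{k=s}^t\rho_k\le\sum_{k=s}^t\omega_k^2\|d_k'\|^2.$$
Together with (10), this is (2) with $B$ and $\Gamma$ divided by $(1-\sigma)^2$. Lemma 2 bounds $\rho_k$ by a constant that depends only on $\sigma$. $\square$

From now on, $K=K_0/(1-\sigma)$. For our first matrix, let $\gamma(t)=1/(3+\ln t)$, and use (4) with
$$z_k=\frac1k\sum_{j=1}^k\xi_j,\qquad\xi_j=(1-\gamma(j))x_j+\gamma(j)x_1.$$
Explicitly, for $1\le j\le k$,
$$\alpha_{k,j}=\pi_{k+1-j}\,\chi_k(k+1-j)+\frac{\beta_k}k\Big(1-\gamma(j)+\mathbf 1_{\{j=1\}}\sum_{i=1}^k\gamma(i)\Big). \tag{11}$$
The rows sum to one, and $\alpha_{k,j}\le\beta_k$ for fixed $j$ and large $k$. Thus (11) is an averaging matrix.

**Theorem 1.** *Let $F$ be monotone and $L$-Lipschitz, let $S\ne\emptyset$, and let $\tau\in(0,1/L)$. Mann-MEM with the matrix (11) has the following properties.*

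*(i) For all $k\ge1$ and $p\in C$,*
$$r_k\le K\Big(\frac{\|x_1-p\|}k+R(p)\Big).$$
*In particular, $r_k\le KD/k$ and $R(y_k)\le2KD/k$.*

*(ii) The sequences $\{x_k\}$, $\{\bar x_k\}$ and $\{y_k\}$ converge in norm to $P_S(x_1)$.*

*(iii) We have $kr_k\to0$ and $kR(y_k)\to0$.*

**Proof.** (i) We have $k(z_k-z_{k-1})=\xi_k-z_{k-1}$. By (3), for every $\varepsilon>0$ the anchors are controlled by
$$f(k)=\varepsilon+\|x_1-p\|+\frac{kR(p)}{1-\sigma}.$$
Apply Proposition 2 and let $\varepsilon\downarrow0$.

(ii) Let $p=P_S(x_1)$ and $b_j=\|x_j-p\|^2\le D^2$. By (i) and Proposition 1, every weak cluster point of $\{x_j\}$ lies in $S$. Hence $\limsup_j\langle x_1-p,x_j-p\rangle\le0$. Expanding the square gives
$$\|\xi_j-p\|^2\le(1-\gamma(j))b_j+\gamma(j)c_j, \tag{12}$$
where $c_j=2(1-\gamma(j))\langle x_1-p,x_j-p\rangle+\gamma(j)D^2$ satisfies $\limsup_jc_j\le0$. Fix $\varepsilon>0$. Then $M=\sum_j\max\{c_j-\varepsilon,0\}$ is finite.

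On $[1,\infty)$, define $\varphi=\gamma^{1/12}$ and $g=\gamma\varphi$. The function $g$ decreases, $\sqrt t\,g(t)$ increases, and $\varphi'(t)=-g(t)/(12t)$. Integration gives
$$\varphi(j)-\varphi(m)\le\frac{g(m)}6\Big(\sqrt{m/j}-1\Big)\qquad(1\le j\le m). \tag{13}$$
Choose $\Lambda$ such that $\Lambda\varphi(1)\ge D^2$ and $\Lambda k\,g(k+1)\ge2M$ for all $k\ge1$. We claim that
$$b_j\le\varepsilon+\Lambda\varphi(j)\qquad(j\ge1).$$

This holds for $j=1$. Assume it for $j\le k$, and put $m=k+1$. From (13) and $\sum_{j\le k}j^{-1/2}\le2\sqrt k$, we get $\frac1k\sum_{j\le k}\varphi(j)\le\varphi(m)+g(m)/3$. By (12) and convexity,
$$\|z_k-p\|^2\le\varepsilon+\frac\Lambda k\sum_{j\le k}\big(\varphi(j)-g(j)\big)+\frac Mk\le\varepsilon+\Lambda\varphi(m)-\frac{\Lambda g(m)}6. \tag{14}$$
For $n<k/3$ and $j=m-n$, we have $\sqrt{m/j}-1\le n/(2j)$ and $\chi_k(n)\le j/k$. Thus (13) also gives
$$\sum_{n<k/3}\pi_n\chi_k(n)\big(\varphi(m-n)-\varphi(m)\big)\le\frac{g(m)}{6k}\le\frac{\beta_kg(m)}6. \tag{15}$$
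By Lemma 1(b), (4), (14) and (15),
$$b_m\le\sum_{n<k/3}\pi_n\chi_k(n)b_{m-n}+\beta_k\|z_k-p\|^2\le\varepsilon+\Lambda\varphi(m).$$
This proves the claim.

Since $\varphi(j)\to0$ and $\varepsilon$ is arbitrary, $x_j\to p$. The other two sequences have the same limit because $r_k\to0$.

(iii) By (ii), both $\xi_k$ and $z_k$ converge to $p$. Hence the positive numbers
$$\eta_k=\|z_k-p\|+\|\xi_k-z_{k-1}\|+1/k$$
tend to zero. The sequence $f(k)=k^{-1/2}\max_{j\le k}\sqrt j\,\eta_j$ also tends to zero, and it controls the anchors because $R(p)=0$. Proposition 2 gives $kr_k\le K_0f(k)\to0$. Finally, $R(y_k)\le2r_k$. $\square$

Part (i) also compares the matrix (11) with every competitor on each individual problem.

**Corollary 1.** *In the setting of Theorem 1, let $r_j'$ be the residuals produced by any other averaging matrix for the same problem, step size and starting point. Then*
$$r_k\le\frac{4K}k\sum_{j=1}^kr_j'\qquad(k\ge1).$$

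**Proof.** Choose $i\le k$ with $r_i'$ minimal, and put $p=y_i'$. Proposition 1 gives $R(p)\le2r_i'$ and $\|x_1-p\|\le2\sum_{j\le k}r_j'$. Apply Theorem 1(i). $\square$

Our second matrix restarts (4) at the powers of two. For $m\ge0$, we call the range $2^m\le k<2^{m+1}$ the *$m$-th block*. In this block, put
$$\bar x_k=\sum_{1\le n<i/3}\pi_n\chi_i(n)\,x_{k+1-n}+\beta_i\,x_{2^m},\qquad i=k+1-2^m. \tag{16}$$
Row $k$ is supported on $k/2<j\le k$, so (16) defines an averaging matrix. We consider the error bound
$$\operatorname{dist}(y,S)\le\kappa R(y)^\theta\qquad\text{for all }y\in C\text{ with }\|y-x_1\|\le2D. \tag{17}$$

**Theorem 2.** *Let $F$ be monotone and $L$-Lipschitz, let $S\ne\emptyset$, and let $\tau\in(0,1/L)$. Mann-MEM with the matrix (16) has the following properties.*

*(i) We have $r_k\le12K^2D/k$ for all $k$, and $\{\bar x_k\}$ converges weakly to some $x^*\in S$.*

*(ii) If (17) holds for some $\kappa>0$ and $\theta\in(0,1)$, then for all $k$,*
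$$r_k\le Mk^{-1/(1-\theta)},\qquad\|\bar x_k-x^*\|\le Mk^{-\theta/(1-\theta)},$$
*where $M$ depends only on $\sigma$, $\theta$, $\kappa$ and an upper bound for $D$.*

**Proof.** Write $a_m=x_{2^m}=\bar x_{2^m}$ and $D_m=\operatorname{dist}(a_m,S)$. Lemma 1(b) and induction give
$$\max\{\|x_k-p\|,\|\bar x_k-p\|\}\le\|a_m-p\|\qquad(p\in S,\ k\ge2^m). \tag{18}$$
In particular, $D_m\le D$.

(i) Each block is the beginning of an anchored process with constant anchor $a_m$. Applying Proposition 2 as in Theorem 1(i), we obtain, for $k$ in block $m$,
$$r_k\le K\Big(\frac{\|a_m-p\|}{k+1-2^m}+R(p)\Big)\qquad(p\in C). \tag{19}$$
At the last index $\ell=2^{m+1}-1$, this gives $r_\ell\le KD_m2^{-m}$. Moreover, $\|a_{m+1}-y_\ell\|\le r_\ell$ and $R(y_\ell)\le2r_\ell$. We apply (19) in block $m+1$ with $p=y_\ell$ and find
$$r_k\le3K^2D_m2^{-m}\le\frac{12K^2D_m}k\qquad(2^{m+1}\le k<2^{m+2}). \tag{20}$$
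Together with $r_1\le KD$, this proves the residual bound. By (18) and Proposition 1, $a_m\rightharpoonup x^*$ for some $x^*\in S$.

To treat the remaining iterates, fix $p\in S$ and put
$$N=2^m,\qquad\psi_i=\|a_m-p\|^2-\|x_{N+i}-p\|^2\ge0\qquad(1\le i\le N).$$
Convexity and Lemma 1(b) give $\psi_j\ge\sum_{n<j/3}\pi_n\chi_j(n)\psi_{j-n}$. Hence, for $24\le i<j\le N$,
$$\psi_j\ge(1-\beta_j-\bar\pi_{j-i})\min_{i\le i'<j}\psi_{i'}.$$
Here $\beta_j+\bar\pi_{j-i}\le3/4$, and $1-t\ge e^{-2t}$ on $[0,3/4]$. Using $\beta_j\le6/j$ and $\sum_{n\ge1}\bar\pi_n=1$, we conclude that
$$e^{-2}(i/N)^{12}\psi_i\le\psi_N=\|a_m-p\|^2-\|a_{m+1}-p\|^2\qquad(24\le i\le N). \tag{21}$$
The right-hand side tends to zero as $m\to\infty$.

Now suppose that $x_{2^m+i}\rightharpoonup q$ along a subsequence, where $1\le i\le2^m$. Then $q\in S$, and we may assume that $i/2^m$ converges.

If its limit is zero, the induction that gave (3) shows that
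$$\|x_{2^m+i}-a_m\|\le2\sum_{k=2^m}^{2^m+i-1}r_k\le24K^2D\,\frac i{2^m}\to0.$$
Thus $q=x^*$.

If its limit is positive, then (21) gives $\|a_m-p\|^2-\|x_{2^m+i}-p\|^2\to0$ for every $p\in S$. Subtracting the relation for $p=x^*$ from the one for $p=q$ gives $2\|q-x^*\|^2=0$.

Hence $x_k\rightharpoonup x^*$, and therefore $\bar x_k\rightharpoonup x^*$.

(ii) Let $y=Ja_{m+1}$. By (18) and nonexpansiveness, $\|y-P_S(x_1)\|\le D$, so (17) applies to $y$. Lemma 1(c) and (20) give
$$R(y)\le\|a_{m+1}-y\|\le6K^2D_m2^{-m}.$$
It follows that
$$D_{m+1}\le\|a_{m+1}-y\|+\kappa R(y)^\theta\le c\,(2^{-m}D_m)^\theta,\qquad c=6K^2(D^{1-\theta}+\kappa).$$
Put $s=\theta/(1-\theta)$ and $X_m=2^{ms}D_m$. Since $(1+s)\theta=s$, we have $X_{m+1}\le2^sc\,X_m^\theta$. By induction,
$$X_m\le\max\{D,(2^sc)^{1/(1-\theta)}\}.$$
The bound on $r_k$ now follows from (20) and $r_1\le KD$. By (18), the points $\bar x_k$ with $k\ge2^m$, and their weak limit $x^*$, lie in the closed ball of radius $D_m$ about $P_S(a_m)$. Thus $\|\bar x_k-x^*\|\le2D_m$ in block $m$, which gives the second bound. $\square$

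## 4. Optimality Results

In this section, we test arbitrary averaging matrices on problems for which the iterates can be followed exactly. The numbers $\tau$ and $L$ remain fixed.

An averaging matrix is *segmenting* if $\alpha_{k+1,j}=(1-\alpha_{k+1,k+1})\alpha_{k,j}$ for all $j\le k$. The identity matrix, which gives SEM, is segmenting, and so is the matrix of [6, Example 1]. The first proposition uses plane rotations, a standard source of lower bounds; see, for example, [27].

**Proposition 3.** *Fix an averaging matrix, $k\ge1$ and $\theta\in(0,1)$. Put $t=\sigma/(4k)$; if the matrix is segmenting, one may instead put $t=\sigma/\sqrt{2k}$. There are a monotone $L$-Lipschitz problem in $\mathbb R^2$ and a starting point such that $0<D\le1$, (17) holds with $\kappa=1$, and*
$$r_k\ge\frac{tD}2=\frac{t^{1/(1-\theta)}}4,\qquad\operatorname{dist}(\bar x_k,S)\ge\frac{t^{\theta/(1-\theta)}}4.$$

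**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\tau F(x)=\mathrm itx$, let $x_1=D=\frac12t^{\theta/(1-\theta)}$, and let $C$ be the closed disc of radius $2D$ about zero. Then $S=\{0\}$ and $R(y)=t|y|$ on $C$, so (17) holds with $\kappa=1$.

By (3), $|\bar x_j|\le D$ for all $j$. The constraint is therefore never active, and
$$y_j=(1-\mathrm it)\bar x_j,\qquad x_{j+1}=(1-t^2-\mathrm it)\bar x_j,\qquad r_j=t|\bar x_j|.$$
It suffices to show that $|\bar x_k|\ge D/2$. For $t=\sigma/(4k)$, this follows from (3), which gives $|\bar x_k-x_1|\le2ktD\le D/2$.

For a segmenting matrix, $\bar x_{j+1}=(1-at^2-\mathrm iat)\bar x_j$ with $a=\alpha_{j+1,j+1}\in[0,1]$. With $t=\sigma/\sqrt{2k}$, we get $|\bar x_k|\ge(1-t^2)^{k-1}D\ge D/2$. $\square$

Thus no averaging matrix improves the order of the uniform bounds in Theorems 1 and 2, and segmenting matrices attain at most half of each exponent. The example depends on $k$, so there is no conflict with Theorem 1(iii).

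The next proposition explains why two matrices are needed.

**Proposition 4.** *Suppose that an averaging matrix gives $\bar x_k\to P_S(x_1)$ for every solvable monotone $L$-Lipschitz problem in $\mathbb R^2$ and every starting point. Then $\sum_kr_k=\infty$ for the problem $C=\mathbb R$, $F(x)=Lx$, started at $x_1=1$.*

**Proof.** In the scalar problem all iterates are positive, so $r_k=\sigma\bar x_k\ge\sigma\alpha_{k,1}$. It suffices to exclude $\sum_k\alpha_{k,1}<\infty$.

Consider the planar problem
$$C=\{(a,b):0\le b\le a\},\qquad\tau F\equiv(0,1),\qquad x_1=(0,3).$$
Here $P_S(x_1)=0$, $x_{k+1}=P_C(\bar x_k-(0,1))$ and $x_2=(1,1)$. Since $C+(1,0)\subset C$, the projection $P_C$ never decreases the first coordinate.

Let $\mu_k$ be the smallest first coordinate among $x_2,\dots,x_k$. The first coordinate of $\bar x_k$ is at least $(1-\alpha_{k,1})\mu_k$, and hence $\mu_{k+1}\ge(1-\alpha_{k,1})\mu_k$. When $\alpha_{k,1}=1$, we have $x_{k+1}=x_2$ and $\mu_{k+1}=\mu_k$.

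If $\sum_k\alpha_{k,1}$ were finite, these relations would give $\inf_k\mu_k>0$. Then $\bar x_k\not\to0$, contrary to the hypothesis. $\square$

The scalar problem satisfies (17) for every $\theta\in(0,1)$, and the residual bounds in Theorem 2(ii) are summable. Hence no averaging matrix satisfies both Theorem 1(ii) and Theorem 2(ii). For the same reason, a matrix that always selects the nearest solution cannot replace $o(1/k)$ by a summable rate.

## 5. Some Concluding Remarks

We have shown that, for solvable monotone Lipschitz variational inequalities, a prescribed averaging matrix makes the mean extragradient method converge strongly with residual $o(1/k)$. A second prescribed matrix attains the optimal order under every Hölder error bound with $\theta<1$. Each iteration still uses one projection onto $C$ and two evaluations of $F$. We close with three limitations.

(i) The constant $K$ produced by the proof is large and becomes unbounded as $\tau L\uparrow1$. Our results concern orders of convergence, and we make no claim about numerical performance.

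(ii) Forming $\bar x_k$ takes $O(\log k)$ vector operations, but $O(k)$ past iterates must be stored. We do not know whether Mann-MEM can achieve Theorem 1 with bounded storage.

(iii) If (17) holds with $\theta=1$, then it holds for every $\theta<1$ with a suitable $\kappa$. Theorem 2 then gives convergence faster than every power of $1/k$, but it does not give a linear rate. It would be interesting to find a prescribed matrix that is linearly convergent in this case and keeps the bound $O(D/k)$ at every iterate in general.
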